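# ON THE SUCCESSIVE MODES OF AN EMPIRICAL HISTOGRAM FOR SUMS

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be the sum of $n$ independent copies of an integer-valued random variable with span 1 and finite variance. Draw copies of $S_n$ one after another, forever, updating their histogram after each draw. How many different cells will at some stage be the unique mode? As $n\to\infty$, this number is asymptotically normal. Its mean is asymptotic to $\kappa(\log n)^2$, and its fluctuations have order $\log n$. A cell at distance $d$ from the most likely value of $S_n$ gets a turn with probability asymptotic to $4\kappa(\log d)/d$, provided $1\ll d\ll\sqrt{n/\log n}$. The constant $\kappa$ does not depend on the summands. It is the rate at which new leaders appear in the Brown–Resnick particle system, and $1/2<\kappa\le 13/14$.

**1. Introduction.** Drop balls through a tall Galton board and watch the fullest bin. The lead passes from bin to bin for a long time before it comes to rest at the peak. Diaconis and Freedman [4] described a snapshot of this process. They took $k$ copies of a lattice sum $S_n$ with finite fourth moment, where $\sqrt n(\log n)^3\ll k\ll n^{5/2}$. They showed that the mode is then unique with high probability, and is approximately normal on a scale which, up to logarithms, is $m=n^{5/8}/k^{1/4}$.

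The present paper follows one histogram as $k$ runs from 1 to infinity, and asks which cells ever hold the lead. Some $\sqrt n$ cells are in contention at the start. For lattice summands with finite variance, it turns out that:

- only about $\kappa(\log n)^2$ cells are ever the unique mode, and the fluctuations of this number are normal;
- for $1\ll d\ll\sqrt{n/\log n}$, the chance that the cell $d$ steps from the peak is among them does not, to first order, depend on $n$;
- the constant $\kappa$ is the same for all such summands.

Here is the setting. The $X_i$ are independent, identically distributed and integer-valued, and $S_n=X_1+\cdots+X_n$. Assume

$$\text{the differences of the possible values of }X_1\text{ have g.c.d. }1,\tag{1.1}$$

$$\sigma^2=\operatorname{Var}X_1<\infty.\tag{1.2}$$

Put

$$p_j=P\{S_n=j\},\qquad j_n=\text{an index maximizing }p_j.\tag{1.3}$$

Take an infinite sequence of independent copies of $S_n$, and let $N_j(k)$ count those among the first $k$ which equal $j$. Say that cell $j$ *gets a turn* at stage $k$ if $N_j(k)>N_i(k)$ for all $i\ne j$. Let

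$$D_n(k)=\#\{\text{cells which get a turn at some stage}\le k\},\qquad D_n=D_n(\infty).\tag{1.4}$$

The constant comes from the particle system of Brown and Resnick [2]. Start particles at the points $z$ of a Poisson process with intensity $e^{-z}dz$, and let them follow the paths

$$z+W(s)-s/2,\qquad s\ge0,\tag{1.5}$$

with independent standard Brownian motions $W$. This motion is reversible for $e^{-z}dz$, so the system is stationary and reversible. The highest particle is the *leader*. Let $\mathcal N(T)$ be the number of different leaders during $[0,T]$. By subadditivity there is a limit

$$\kappa=\lim_{T\to\infty}E\mathcal N(T)/T.\tag{1.6}$$

THEOREM 1.7. *Assume (1.1–2), and let $n\to\infty$.*

(a) $ED_n\sim\kappa(\log n)^2$.

(b) *$(D_n-ED_n)/\log n$ converges in law to $N(0,\tau^2)$, where $\tau$ is a positive absolute constant.*

(c) *If $\log k/\log n\to\alpha\in[1/2,5/2]$, then in probability*
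$$D_n(k)/(\log n)^2\longrightarrow\kappa\left[1-\tfrac14\left(\tfrac52-\alpha\right)^2\right].$$

THEOREM 1.8. *Assume (1.1–2). Let $j$ vary with $n$ so that $d=|j-j_n|\to\infty$ and $d=o(\sqrt{n/\log n})$. The chance that cell $j$ ever gets a turn is asymptotic to $4\kappa(\log d)/d$.*

THEOREM 1.9. $1/2<\kappa\le13/14$.

Some comments on the hypotheses may help. Two moments suffice here, against four in [4], because distances are measured from $j_n$ and not from the mean. Ties are excluded for a reason. Otherwise each of the first $n^{1/4}$ or so draws would count as a mode, by the birthday problem. An equivalent convention lets the incumbent keep the title until strictly overtaken. Cells beyond the range of Theorem 1.8 make their bid while the bars have height $O(\log n)$, and their individual chances are not determined here. Nor is the exact value of $\kappa$.

Part (c) gives the range of $k$ in [4] another meaning: almost all the cells which ever get a turn get their first one inside it. In the notation of that paper, the count at stage $k$ is about $\kappa[(\log n)^2-4(\log m)^2]$.

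No earlier treatment of this question for histograms is known to the author. The nearest work is in the physics literature, and is heuristic or numerical. Godrèche, Grandclaude and Luck [6] count distinct leaders in growing networks. The chance that one of many random walkers never leads is studied by ben-Avraham et al. [1]. Krapivsky [8] starts Brownian particles at equally spaced points on a half-line. He predicts that the $r$th one ever leads with probability of order $r^{-1}(\log r)^{-1/2}$, and asks for the number of distinct leaders by a given time. Both [1] and [8] replace the position of the leader by a deterministic curve. In (1.5), the corresponding step gives $\kappa=1/2$, so by Theorem 1.9 it would give the wrong constant for histograms. The partition of time according to the leader in systems like (1.5) is studied by Dombry and Kabluchko [5].

The proofs use the classical Poisson embedding [7], and blocks and double sums in the manner of Pickands [11]. Sections 2 and 3 contain the estimates. Theorems 1.8, 1.7 and 1.9 are proved in §§4, 5 and 6. The last of these sections does not depend on the others.

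**2. Heights and zones.** The first step is to index the process by the height of the tallest bar. Let $J_h$ be the first cell to receive $h$ draws. A cell gets a turn if and only if it equals $J_h$ for some $h$.

Discard cells with $p_j=0$, and put $u_j=\log(p_{j_n}/p_j)\ge0$. Make the draws at the times of a Poisson process of rate $1/p_{j_n}$. Cell $j$ then reaches height $h$ at time $e^{u_j}\Gamma_j(h)$, where the $\Gamma_j$ are independent random walks with standard exponential steps. So

$$J_h\text{ is the }j\text{ which minimizes }u_j+\log\Gamma_j(h).\tag{2.1}$$

By the usual properties of beta and gamma variables, the

$$E_j(i)=i\log[\Gamma_j(i+1)/\Gamma_j(i)]\tag{2.2}$$

are independent standard exponentials, and those with $i<h$ are independent of $\Gamma_j(h)$. Thus $\log\Gamma_j(h)$ has independent increments when $h$ runs *downward*.

The following heuristic explains the order of magnitude. At height $h$, the noise in (2.1) has order $h^{-1/2}$, while $u_j$ has order $d^2/n$. So about $e^L$ cells are in contention, where

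$$L=L(h)=\log(n^{1/2}h^{-1/4}).\tag{2.3}$$

The best of these stands $\sqrt{2L}$ standard deviations out, and the front of the field is reshuffled when $h$ changes by the fraction $1/(2L)$. Each reshuffling brings $\kappa$ new leaders on average, and $\int_1^{n^2}2L\,dh/h=(\log n)^2$.

For the proof, fix $\varepsilon\in(0,1]$, and a sequence $L_*\to\infty$ with $L_*\le\frac13\log n$. Let $h_0=\lceil\varepsilon\log n\rceil$. A cutoff $h_R$ with $L(h_R)=L_*+o(1)$ will be specified after (2.11). There are three zones:

$$\text{the low zone,}\quad h\le h_0;\tag{2.4}$$
$$\text{the middle zone,}\quad h_0<h\le h_R;\tag{2.5}$$
$$\text{the high zone,}\quad h>h_R.\tag{2.6}$$

Throughout, $n$ is large and $d=|j-j_n|$. The positive constants $c,C$ may depend on $\varepsilon$ and the law of $X_1$, and may change from line to line. Write $x\asymp y$ for $cy\le x\le Cy$.

LEMMA 2.7. (a) *If $d\le c\sqrt n$, then $u_j\le C(1+d^2)/n$. If $d\ge C$, then $u_j\ge c\min(1,d^2/n)$.*

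(b) *If $d\to\infty$ and $d=o(\sqrt n)$, then $u_j\sim d^2/(2\sigma^2n)$.*

(c) *If $\theta\to\infty$ and $\theta=o(n)$, the weights $(\theta/2\pi\sigma^2n)^{1/2}e^{-\theta u_j}$ have total mass tending to 1. Under these weights, $2\theta u_j$ is asymptotically $\chi^2_1$.*

*Proof.* Let $\phi$ be the standard normal density and $x_j=(j-ES_n)/(\sigma\sqrt n)$. The local limit theorem [10, Ch. VII] says that $\sigma\sqrt n\,p_j-\phi(x_j)\to0$ uniformly in $j$. So $x_{j_n}\to0$ and $p_{j_n}\sim(2\pi\sigma^2n)^{-1/2}$.

Insert the factor $2\cos t-2$ in the Fourier inversion formula. The characteristic function of $X_1$ is at most $e^{-ct^2}$ in modulus on $[-\pi,\pi]$, so dominated convergence gives
$$\sigma^3n^{3/2}(p_{j+1}-2p_j+p_{j-1})-\phi''(x_j)\to0\quad\text{uniformly in }j.$$
The two first differences at $j_n$ have opposite signs, so each is $O(n^{-3/2})$. Now sum twice. For any $\gamma>0$ there is a $\delta>0$ such that $d\le\delta\sqrt n$ entails
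$$\left|1-p_j/p_{j_n}-d^2/(2\sigma^2n)\right|\le(\gamma d^2+Cd)/n.$$
For $d>\delta\sqrt n$, the local limit theorem keeps $u_j$ away from 0. This proves (a) and (b).

In (c), the cells with $d>\sqrt n$ contribute at most $e^{-c(\theta-1)}\sum e^{-u_j}=o(\sqrt{n/\theta})$ to $\sum e^{-\theta u_j}$. The rest form a Riemann sum for the normal integral, dominated by means of (a). □

The next lemma will dispose of the low and high zones.

LEMMA 2.8. (a) *$P\{J_h=j\}\le C\sqrt{h/n}$ for $h\le1+\log n$.*

(b) *$P\{J_h=j\text{ for some }h\ge H\}\le\exp\{-H\min(u_j,u_j^2)/16\}$ for every positive integer $H$.*

*Proof.* The time at which cell $j$ reaches $h$ has hazard rate
$$r_j(t)=e^{-hu_j}t^{h-1}\Big/\Big[(h-1)!\sum_{i<h}(e^{-u_j}t)^i/i!\Big],$$
and so $e^{-hu_j}r_{j_n}\le r_j\le r_{j_n}$. Now $P\{J_h=j\}$ is the integral of $r_j(t)$ against the chance that no cell has reached $h$ by time $t$. Hence
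$$P\{J_h=j\}\le P\{J_h=j_n\}\le1\Big/\sum_ie^{-hu_i}.$$
Claim (a) follows from 2.7(a).

For (b), take $j\ne j_n$. If $J_h=j$, then
$$u_j\le\log[\Gamma_{j_n}(h)/\Gamma_j(h)]=\sum_{i\ge h}[E_j(i)-E_{j_n}(i)]/i.$$
The right side is a reversed martingale. For $0\le\lambda\le H/2$, Doob's inequality bounds the probability in (b) by
$$e^{-\lambda u_j}\prod_{i\ge H}(1-\lambda^2/i^2)^{-1}\le\exp\{-\lambda u_j+4\lambda^2/H\}.$$
Take $\lambda=H\min(u_j,1)/8$. □

The middle zone needs a centering. Let $I(a)=-\log(1-a)-a$. For real $h$, define $a=a(h)\in(0,1)$ by

$$hI(a)+\tfrac34\log(ha^2)=L(h)+\log\sigma.\tag{2.9}$$

The left side increases from $-\infty$ to $\infty$ with $a$, so the root is unique. Put $\theta=ah$ and $t=h-\theta$. It will appear that $t$ is the typical time at which the first cell reaches $h$.

LEMMA 2.10. *The following hold uniformly over $h\ge h_0$ with $L(h)\ge L_*-1$.*

(a) *$a\le1-c$ and $a^2\asymp L/h$.*

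(b) *$a$ is decreasing, and $a/3\le\theta'\le a$.*

(c) *$\log t(h+1)-\log t(h)=1/h+(1+o(1))I(a)/\theta$.*

*If also $h/\log n\to\infty$, then $a\to0$, $a^2\sim2L/h$ and $\theta'\sim a/2$.*

*Proof.* The power series for $I$ gives $a^2/2\le I(a)\le a^2/[2(1-a)]$. Since $L\to\infty$, equation (2.9) forces $ha^2\ge1$, and then $hI(a)\sim L$. As $L/h\le1/(2\varepsilon)$, claim (a) follows. Differentiating (2.9),
$$a'=-\frac{I(a)+1/h}{ha/(1-a)+3/(2a)}=-(1+o(1))\frac{(1-a)I(a)}{\theta}.$$
Substitute this into $\theta'=a+ha'$ and $(\log t)'=1/h-a'/(1-a)$. For (c), integrate over $[h,h+1]$, noting that $h^{-2}=o(I(a)/\theta)$. □

In particular, $\theta\asymp\sqrt{hL}=n\sqrt L\,e^{-2L}$. So $\theta\ge cL$ and $\theta=o(n)$.

Cut the heights into *blocks* $B_b=(h_{b-1},h_b]$, where $h_b$ is the least integer with

$$\sum_{h_{b-1}\le i<h_b}a(i)^2\ge1.\tag{2.11}$$

Let $R$ be the last $b$ with $L(h_b)\ge L_*$. Write $a_b,\theta_b,L_b$ for the values at $h_b$. By 2.10, $h_b-h_{b-1}\asymp h_b/L_b$. So $a$ and $\theta$ change by a factor $1+o(1)$ across a block, and

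$$L_{b-1}-L_b\asymp1/L_b,\qquad R-b\le CL_b^2.\tag{2.12}$$

Call a sequence $b=b(n)\le R$ *regular* if $h_b/\log n\to\infty$. For such $b$, the sum in (2.11) tends to 1. Only $O(\log n\log\log n)$ blocks have $h_b<(\log n)^2$. Integrating $2L/h$ over the others shows that, if $L_*=o(\log n)$ and $0<\beta<2$,

$$R\sim(\log n)^2,\qquad\#\{b:h_b\le n^\beta\}\sim(\beta-\beta^2/4)(\log n)^2.\tag{2.13}$$

**3. The middle zone.** Give cell $j$ the score

$$\xi_j(h)=\log t(h)-\log\Gamma_j(h)-u_j,\tag{3.1}$$

so that $J_h$ has the highest score. By (2.2) and 2.10(c),

$$\zeta_j(i):=\xi_j(i)-\xi_j(i+1)=\frac{E_j(i)-1}{i}-(1+o(1))\frac{I(a(i))}{\theta(i)}.\tag{3.2}$$

The last term is nonrandom, and the same for all $j$. Note that $\log E\exp\{s(E_j(i)-1)\}=I(s)$ for $s<1$.

Put $Z_{jb}=\theta_b\xi_j(h_b)$. At $h=h_b$, the density of $\log\Gamma_j(h)$ is $\exp(hv-e^v)/(h-1)!$. So the density of $Z_{jb}$ is exactly

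$$w_{jb}\,e^{-z}\exp\{-t\,\psi(u_j+z/\theta_b)\},\qquad\psi(x)=e^{-x}-1+x\ge0,\tag{3.3}$$

where $t=t(h_b)$ and $w_{jb}=t^he^{-t}e^{-\theta_bu_j}/[\theta_b(h-1)!]$. Equation (2.9) was chosen so that Stirling's formula gives

$$w_{jb}=(1+o(1))(\theta_b/2\pi\sigma^2n)^{1/2}e^{-\theta_bu_j}.\tag{3.4}$$

Thus 2.7(c) applies to these weights, and $\max_jw_{jb}\le CL_b^{1/4}e^{-L_b}$. Since $\psi(x)\le x^2$ for $x\ge-1$,

$$t\,\psi(u_j+z/\theta_b)\le C(\theta_bu_j+|z|)^2/L_b\qquad\text{for }|z|\le\theta_b.\tag{3.5}$$

It is convenient to put a floor under the competition. Say that $j$ *leads in block $b$* if, for some $h\in B_b$, both $J_h=j$ and $\theta_b\xi_j(h)>-\sqrt{L_b}$. Let
$$U_{jb}=\theta_b\max_{h\in B_b}\xi_j(h),\qquad A_{jb}=\theta_b\max_{h_{b-1}\le h\le h_b}|\xi_j(h)-\xi_j(h_b)|,$$
$$Q_b=\min_{h\in B_b}\max\Big\{-\sqrt{L_b},\ \theta_b\max_j\xi_j(h)\Big\}.$$
Write $Q_b^j$ for $Q_b$ computed without cell $j$.

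LEMMA 3.6. *Let $1\le b\le R$ and $y\ge0$.*

(a) *There is a $p>1$ with $E\exp(pA_{jb})\le C$. Along regular sequences, this expectation is bounded for every fixed $p$.*

(b) *$P\{U_{jb}>x\}\le Cw_{jb}e^{-x}$ for all real $x$.*

(c) *$P\{U_{jb}>-y,\ U_{jb'}>-y\}\le Cw_{jb}\exp\{\frac32y-c\sqrt{b-b'}\}$ for $b'<b$.*

(d) *$P\{Q_b\le-y\}\le\exp(-ce^y)$, and likewise for $Q_b^j$.*

*Proof.* (a) Within the block, the partial sums of $\theta_b\zeta_j(i)$ form a martingale plus a bounded drift. By 2.10(a), there is a $p>1$ with $p\theta_b/i\le1-c$ throughout the block. In the regular case any $p$ will do. Then $\sum_iI(\pm p\theta_b/i)\le C\sum_ia(i)^2\le C$. Apply Doob's $L^p$ inequality to the exponentials of the martingale and of its negative.

(b) Put $V=Z_{jb}+A_{jb}\ge U_{jb}$. The two summands are independent, so by (3.3) and (a), $V$ has density at most $Cw_{jb}e^{-x}$.

(c) Let $r=\theta_{b'}/\theta_b\le1$, and let $G=\theta_{b'}\sum\zeta_j(i)$, summed over $h_{b'}\le i<h_{b-1}$. Then $U_{jb'}\le rV+G+A_{jb'}$, and the three terms are independent. The probability in question is therefore at most
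$$Cw_{jb}\int_{-y}^\infty e^{-x}e^{(rx+y)/2}dx\cdot Ee^{G/2}\,Ee^{A_{jb'}/2}\le Cw_{jb}\,e^{3y/2}\,Ee^{G/2}.$$
For $0\le s\le1$, the power series shows that $I(sa)\le s^2I(a)$. So for $0\le s\le1/2$, by (3.2),
$$\log E\exp\{s\theta(i)\zeta_j(i)\}\le[s^2-(1+o(1))s]\,I(a(i))\le-s\,a(i)^2/8.$$
Use this with $s=\theta_{b'}/[2\theta(i)]$, which is at least $1/4$ when $i\le2h_{b'}$. The result is
$$\log Ee^{G/2}\le-c\min(b-b'-1,\,L_{b'}).$$
Finally, $b-b'\le CL_{b'}^2$ by (2.12).

(d) Suppose $y\le\sqrt{L_b}$, since otherwise the probability is 0. Choose $C_0$ with $P\{A_{jb}\le C_0\}\ge1/2$. If $\theta_bu_j\le1$, then by (3.3) and (3.5),
$$P\{Z_{jb}-A_{jb}>-y\}\ge\tfrac12P\{C_0-y<Z_{jb}<C_0-y+1\}\ge cw_{jb}e^y.$$
These cells have total weight at least $c$, even with one omitted. If $Q_b\le-y$, all the independent events on the left must fail. □

Let $Y_b$ be the number of cells which lead in block $b$ but in no earlier block. Let $Y_b^K$ be the number which lead in block $b$ but in none of the $K$ blocks before it. Thus $Y_b\le Y_b^K\le Y_b^0$.

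COROLLARY 3.7. (a) *Cell $j$ leads in block $b$ with probability at most $Cw_{jb}$. It leads in both $b$ and $b'<b$ with probability at most $Cw_{jb}\exp(-c\sqrt{b-b'})$.*

(b) *$P\{Y_b^0>x\}\le Ce^{-cx}$, and $P\{Y_b^K\ne Y_b\}\le Ce^{-c\sqrt K}$.*

*Proof.* If $j$ leads in $b$, then $U_{jb}>Q_b^j$. Condition on the other cells, and use 3.6(b) with $x=Q_b^j$, or 3.6(c) with $y=\max(0,-Q_b^j,-Q_{b'}^j)$. By 3.6(d), this $y$ has bounded exponential moments of every order. That proves (a), and summation gives the second part of (b).

If $Q_b>-y$, then $Y_b^0\le\#\{j:U_{jb}>-y\}$. This is a sum of independent indicators, with mean at most $Ce^y$. Take $e^y$ to be a small multiple of $x$, and use Chernoff's bound and 3.6(d). □

For the particle system (1.5), let $\mathcal Y_r^K$ count the particles which lead at some time in $[r,r+1]$ but at no time in $[r+1,r+K+1]$. By stationarity, $E\mathcal Y_0^K=E\mathcal N(K+1)-E\mathcal N(K)$. This decreases with $K$, so its limit is $\kappa$.

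Mecke's formula [9, Theorem 4.1] will be used several times. For a Poisson process $\Pi$ with intensity $\nu$, and $g\ge0$, it says that
$$E\sum_{f\in\Pi}g(f,\Pi-\delta_f)=\int Eg(f,\Pi)\,\nu(df).$$

LEMMA 3.8. *Let $b$ be regular.*

(a) *For fixed $K$ and $r$, the pair $(Y_b^K,Y_{b-r}^K)$ converges in law to $(\mathcal Y_0^K,\mathcal Y_r^K)$.*

(b) *If $\theta_bu_j$ stays bounded, the chance that $j$ leads in block $b$ but in no earlier block is $(\kappa+o(1))w_{jb}$.*

(c) $EY_b\to\kappa$.

*Proof.* (a) Consider the paths
$$F_j(s)=\theta_b\,\xi_j(h_b-\lfloor s/a_b^2\rfloor),\qquad0\le s\le r+K+2.$$
Block $b-i$ corresponds to an interval whose ends tend to $i$ and $i+1$. The starting points $Z_{jb}$ are independent, and individually negligible. By (3.3–5) and 2.7(c), they converge to the Poisson process with intensity $e^{-z}dz$. The increments $F_j(\cdot)-F_j(0)$ are independent and identically distributed, and independent of the starting points. By (3.2) and Donsker's theorem, they converge to $W(s)-s/2$.

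By 3.6(a) with $p=2$, the expected number of paths which start below $-y$ and rise above $-y'$ is at most a constant times $e^{2y'-y}$. By 3.6(d), the lowest value of the upper envelope is tight, while the floor recedes to $-\infty$. So, with probability as near 1 as desired, only boundedly many paths matter, and they converge jointly to those of (1.5).

In the limit, take any particle and any of the intervals involved. The maximum of its excess over all the other particles is almost surely not 0, since the starting points have a density. So the counts are almost surely continuous functions of the paths, and (a) follows.

(b) Let $\eta^j(s)$ be the larger of the floor and $\max_{i\ne j}F_i(s)$. Let $\Lambda$ be the maximum of $F_j(s)-F_j(0)-\eta^j(s)$ over block $b$, and $\Lambda'$ its maximum over the $K$ blocks before. These variables are independent of $Z_{jb}$. Cell $j$ is counted by $Y_b^K$ exactly when $-\Lambda<Z_{jb}\le-\Lambda'$.

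As in (a), the pair $(\Lambda,\Lambda')$ converges in law. Also, $e^\Lambda\le\exp(A_{jb}-Q_b^j)$ is uniformly integrable. By (3.3) and (3.5), the chance that $j$ is counted, divided by $w_{jb}$, tends to $E(e^\Lambda-e^{\Lambda'})^+$ computed for the limiting system. By Mecke's formula this is $E\mathcal Y_0^K$. Let $K\to\infty$, using 3.7(a).

(c) Sum (b) over the $j$ with $\theta_bu_j\le M$. By 3.7(a) and 2.7(c), the other cells contribute little when $M$ is large. □

**4. The chance for one cell.** This section proves Theorem 1.8. Take $\varepsilon=1$ and $L_*=\frac12\log d$. By 2.7(b), $u_j\sim d^2/(2\sigma^2n)$.

There are three errors to consider.

- By 2.8(a), the low zone contributes at most $C(\log n)^{3/2}/\sqrt n$. This is $o((\log d)/d)$, because $d=o(\sqrt{n/\log n})$.
- Since $h_R\asymp n^2/d^2$, Lemma 2.8(b) shows that the high zone contributes at most $\exp(-cd^2)$.
- By 3.6(d), the floor is reached in some block with probability at most $\sum_b\exp(-ce^{\sqrt{L_b}})$. By (2.12), only $O(x)$ blocks have $x\le L_b\le x+1$, so this sum is $o(1/d)$.

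What remains is the sum over $b$ of the chance that $j$ first leads in block $b$.

Put $x_b=\theta_bu_j$. By 2.10, $(x_b-x_{b-1})/x_b\asymp1/L_b$, and this ratio is asymptotic to $1/(4L_b)$ for regular $b$. So (3.4) becomes

$$w_{jb}=\rho_b\,\frac{4L_b}{d}\,\frac{e^{-x_b}}{\sqrt{\pi x_b}}\,(x_b-x_{b-1}),\tag{4.1}$$

where $\rho_b$ is bounded, and $\rho_b\to1$ for regular $b$. Furthermore,
$$x_b\asymp d^2\sqrt{L_b}\,e^{-2L_b}.$$
Hence $x_R\to\infty$, and $L_b\le C(\log d+|\log x_b|)$ for all $b$. Also $x_0\asymp d^2(\log n)/n\to0$.

Fix $\delta>0$. If $\delta\le x_b\le1/\delta$, then $L_b\sim\log d$. Such $b$ are regular, because $h_b\ge\theta_b\ge c\delta n/d^2\gg\log n$. By 3.8(b) and (4.1), these blocks contribute
$$(1+o(1))\,\frac{4\kappa\log d}{d}\int_\delta^{1/\delta}\frac{e^{-x}}{\sqrt{\pi x}}\,dx.$$
By 3.7(a) and (4.1), the other blocks contribute at most $C(\log d)/d$ times the integral of $(1+|\log x|)x^{-1/2}e^{-x}$ outside $[2\delta,1/(2\delta)]$. Let $\delta\to0$. The displayed integral tends to 1, and the theorem follows. □

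*Note.* The chance of getting a turn is therefore at most $C(\log d)/d$, uniformly over $2\le d\le n^{1/4}$. Indeed, along a sequence of counterexamples $d$ would tend to infinity, contradicting the theorem.

**5. The number of modes.** This section proves Theorem 1.7. Let $\varepsilon$ be arbitrary, and take $L_*=(\log\log n)^3$. Put $F=\sum_{b\le R}Y_b$.

LEMMA 5.1. $E|D_n-F|\le(\varepsilon+o(1))\log n$.

*Proof.* Clearly $F\le D_n$. The low zone supplies at most $h_0$ cells. The floor is reached with probability at most $R\exp(-ce^{\sqrt{L_*}})=o(n^{-2})$, and $h_R\le n^2$. So the middle zone supplies $o(1)$ cells not counted by $F$, in expectation.

For the high zone, put $d_1=e^{2L_*}$, so that $h_R\asymp n^2/d_1^2$. By the note in §4, the cells with $d\le d_1$ contribute $O(L_*^2)$ in expectation. By 2.7(a) and 2.8(b), the others contribute at most
$$2\sum_{d>d_1}\exp(-cd^4/d_1^2)+e^{-ch_R}\sum_je^{-u_j}=o(1).\qquad\square$$

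To gain independence, replace each path $\xi_j$ by a Poisson(1) number of independent copies. This gives a Poisson process $\Pi$ of paths, whose intensity $\nu$ is the sum of the laws of the $\xi_j$. Define leading, $U_b(f)$, $Q_b$ and the counts as before, with the paths $f\in\Pi$ in place of the cells. The results of §3 hold for $\Pi$, with the same proofs. Probabilities for cell $j$ become expected numbers of its copies, and Mecke's formula replaces conditioning on the other cells.

LEMMA 5.2. *The two systems can be coupled so that $\sum_b\|Y_b-Y_b(\Pi)\|_2\to0$.*

*Proof.* Call a path *visible* if $U_b>-\sqrt{L_b}$ for some $b\le R$. The counts depend only on the visible paths. Let $q_j$ be the chance that $\xi_j$ is visible. The Bernoulli and Poisson laws with mean $q_j$ are within $q_j^2$ in total variation. So the two sets of visible paths can be made to agree, except with probability $\sum q_j^2$. By 3.6(b) and Minkowski's inequality,
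$$\Big(\sum_jq_j^2\Big)^{1/2}\le C\sum_be^{\sqrt{L_b}}\big(\max_jw_{jb}\big)^{1/2}\le CR\,e^{-L_*/3}.$$
This is smaller than any negative power of $R$. The counts have bounded fourth moments by 3.7(b), so Hölder's inequality completes the proof. □

From here on, the counts refer to $\Pi$. Recall that a sequence is $m$-dependent if any two sets of terms whose indices are more than $m$ apart are independent.

LEMMA 5.3. *For each $K\ge2$, there is a $3K$-dependent sequence $\hat Y_b^K$ with $\|Y_b-\hat Y_b^K\|_3\le Ce^{-c\sqrt K}$.*

*Proof.* For a path $f$, let $\mathcal V(f)=\{b':U_{b'}(f)>-\log K\}$. Let $\Pi_b$ consist of those paths in $\Pi$ for which $\mathcal V(f)$ meets $[b-K,b]$ and has diameter at most $K$. Define $\hat Y_b^K$ like $Y_b^K$, but with only the paths of $\Pi_b$ competing.

For $f\in\Pi_b$, the set $\mathcal V(f)$ is nonempty and lies in $[b-2K,b+K]$. So indices more than $3K$ apart use disjoint regions of path space. This gives the independence.

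The equality $\hat Y_b^K=Y_b^K$ can fail in only two ways. The first is that $Q_{b'}\le-\log K$ for some $b'\in[b-K,b]$. By 3.6(d), this has probability at most $(K+1)e^{-cK}$. The second is that some $\mathcal V(f)$ meets $[b-K,b]$ and has diameter exceeding $K$. It then contains a point of that interval and another point more than $K/2$ away. By 3.6(c), this has probability at most
$$CK^{5/2}\sum_{r>K/2}e^{-c\sqrt r}.$$
Finally, $\hat Y_b^K$ is at most the size of $\Pi_b$, which is Poisson with mean at most $CK^2$. Now use 3.7(b) and Hölder's inequality. □

LEMMA 5.4. *$\operatorname{Var}F/R\to\tau^2$, where $\tau$ is a positive absolute constant.*

*Proof.* By 3.7(b) and 3.8(a), along regular sequences,
$$\operatorname{Cov}(Y_b,Y_{b-r})\to\gamma_r:=\lim_{K\to\infty}\operatorname{Cov}(\mathcal Y_0^K,\mathcal Y_r^K).$$
Lemma 5.3, with $K=\lfloor r/4\rfloor$, gives the uniform bound
$$|\operatorname{Cov}(Y_b,Y_{b-r})|\le Ce^{-c\sqrt r}.\tag{5.5}$$
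All but $o(R)$ blocks have $h_b\ge(\log n)^2$. So the limit exists, and $\tau^2=\gamma_0+2\sum_{r\ge1}\gamma_r$.

To see that $\tau>0$, the idea is that one very high path eclipses several leaders. Fix $K$ and $y>0$, and take $b$ with $h_b\ge(\log n)^2$. Call a path of $\Pi$ *exposed* if it first leads in one of the blocks $b-K,\dots,b$, never leads after $b$, and has $U_{b'}\le y$ in all these blocks. By 3.8(c), 3.7(a) and 3.6(b), the expected number of exposed paths is at least
$$(K+1)(\kappa-o(1))-C-C(K+1)e^{-y}.$$
Here $C$ does not depend on $K$ or $y$. Since $\kappa>0$ by §6, we may choose $K$ and $y$ to make this at least 2.

Let $\mathcal A_b$ be the set of paths $f$ with $\theta_{b'}f(h)>y$ for all $h\in B_{b'}$ and $b-K\le b'\le b$. Adding such a path to $\Pi$ creates at most one new leader, and removes all the exposed ones. So
$$E[F(\Pi+\delta_f)-F(\Pi)]\le-1\qquad\text{for }f\in\mathcal A:=\bigcup_b\mathcal A_b.$$
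Mecke's formula gives $\operatorname{Cov}(F,\Pi(\mathcal A))\le-\nu(\mathcal A)$. As $\operatorname{Var}\Pi(\mathcal A)=\nu(\mathcal A)$, the Schwarz inequality shows that $\operatorname{Var}F\ge\nu(\mathcal A)$.

The convergence proved in 3.8(a) gives $\nu(\mathcal A_b)\ge c$. By 3.6(b,c), $\nu(\mathcal A_b\cap\mathcal A_{b'})\le C\exp(-c\sqrt{|b-b'|})$. Therefore
$$\nu(\mathcal A)\ge\Big(\sum_b\nu(\mathcal A_b)\Big)^2\Big/\sum_{b,b'}\nu(\mathcal A_b\cap\mathcal A_{b'})\ge cR.\qquad\square$$

*Proof of Theorem 1.7.* By 3.7(b), 3.8(c) and (2.13), $EF\sim\kappa(\log n)^2$. With 5.1 and 5.2, this proves (a).

For (b), take $K=\lceil R^{1/8}\rceil$ in 5.3. Then $\|F-\sum_b\hat Y_b^K\|_2\to0$. Chen and Shao [3, Theorem 2.6] prove the following. If the $T_b$ are centered and $m$-dependent, and their sum has variance 1, then the distribution function of the sum is within $75(10m+1)^2\sum E|T_b|^3$ of the standard normal one. By 5.4, this bound is here $O(K^2R^{-1/2})=o(1)$. So $(F-EF)/\log n$ converges in law to $N(0,\tau^2)$. The limit does not depend on $\varepsilon$. Use 5.1 and 5.2, and let $\varepsilon\to0$.

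For (c), let $M_k=\max_jN_j(k)$. Then $D_n(k)$ is the number of distinct $J_h$ with $h\le M_k$. We claim that $\log M_k/\log n\to\alpha-\frac12$ in probability. The lower bound comes from the binomial variable $N_{j_n}(k)$. For the upper bound, take $x=\lceil n^{\alpha-1/2+\delta}\rceil$ with $\delta>0$. Then
$$P\{M_k\ge x\}\le\sum_j(ekp_j/x)^x\le ek\,2^{1-x}\to0.$$

Now fix $\beta\in(0,2)$. Unless the floor is reached, the number of distinct $J_h$ with $h\le n^\beta$ differs from $\sum_{h_b\le n^\beta}Y_b$ by at most $h_0$ plus one further $Y_b$. By (2.13), this sum has mean asymptotic to $\kappa(\beta-\beta^2/4)(\log n)^2$. By (5.5) and 5.2, its variance is $O(R)$. Claim (c) follows from Chebyshev's inequality and monotonicity in $\beta$, with (a) and (b) supplying the upper bound when $\alpha=5/2$. □

**6. The constant.** This section proves Theorem 1.9. Let $\eta(s)$ and $\eta_2(s)$ be the highest and second highest positions in (1.5). Then $(e^{-\eta(s)},e^{-\eta_2(s)})$ is distributed like the first two points $(\Gamma(1),\Gamma(2))$ of a standard Poisson process. Let $W$ be a further independent Brownian motion, and put $G(s)=e^{W(s)-s/2}$. By Mecke's formula,

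$$E\mathcal N(T)=E\max_{s\le T}G(s)e^{-\eta(s)}.\tag{6.1}$$

This is finite. Indeed, $\min_{s\le T}\eta(s)$ is at least the largest of the minima of the individual paths, which has a shifted Gumbel law.

*The lower bound.* Take $T$ to be an integer. Let $G^*$ be the maximum of $G$ on $[0,T]$, attained at $s^*$. The classical formula for the maximum of Brownian motion with drift gives $EG^*\sim T/2$. This is what (6.1) becomes if $e^{-\eta}$ is replaced by its mean, 1.

Call $[i,i+1]$ *rough* if $\log G$ oscillates on it by more than $r$. Since $EG(i)=1$,
$$E\{G^*;\ s^*\text{ lies in a rough interval}\}\le T\,E\Big\{\max_{[0,1]}G;\ [0,1]\text{ is rough}\Big\}.$$
Fix $r$ so large that the right side is at most $T/4$.

If $s^*$ lies in no rough interval, there is an $s'\in[0,T]$ with $|s'-s^*|=1/2$ and $G(s')\ge e^{-r}G^*$. Condition on $W$, and use stationarity and reversibility. The conditional mean of the maximum in (6.1) is then at least
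$$G^*\,E\max\{e^{-\eta(s^*)},\,e^{-r-\eta(s')}\}=(1+\gamma)G^*,$$
where
$$\gamma=E\big(e^{-r-\eta(0)}-e^{-\eta(1/2)}\big)^+.$$
Here $\gamma>0$, because the leader at time 0 can gain more than $r$ by time $1/2$. In all cases, the conditional mean is at least $G^*$. Thus $\kappa\ge\frac12+\frac\gamma4$.

*The upper bound.* The constant is a capacity, so Dirichlet's principle can be used. Let $\delta$ be the reciprocal of an integer. Let $\mathcal N_\delta(T)$ count the particles which lead at some multiple of $\delta$ in $[0,T]$. For integer $T$,
$$E\mathcal N(T)-E\mathcal N_\delta(T)\le T\,[E\mathcal N(1)-E\mathcal N_\delta(1)].\tag{6.2}$$
The bracket tends to 0 with $\delta$, by dominated convergence.

Add to the system an independent particle at $x$, with the same motion, and observe everything at multiples of $\delta$. This gives a Markov chain, with transition operator $P$. It is reversible for the measure $\pi$, the product of $e^{-x}dx$ and the law of the system. The set $\mathcal A=\{x>\eta\}$ has $\pi(\mathcal A)=1$. Apply Mecke's formula, and decompose according to the last visit to $\mathcal A$. As $T\to\infty$,
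$$E\mathcal N_\delta(T)/T\to\operatorname{cap}/\delta,\qquad\operatorname{cap}=\int_{\mathcal A}\operatorname{Prob}\{\text{no return to }\mathcal A\}\,d\pi.$$

For any $\varphi\in L^2(\pi)$ which equals 1 on $\mathcal A$,
$$\operatorname{cap}\le\langle\varphi,\varphi-P\varphi\rangle.\tag{6.3}$$
To check this, take $q<1$, and let $g$ be the expected value of $q$ raised to the hitting time of $\mathcal A$. Then $g$ is bounded and integrable. Moreover, $g-qPg$ vanishes off $\mathcal A$, and on $\mathcal A$ it is at least the chance of no return. In particular, it is orthogonal to $\varphi-g$. Since $1-qP$ is symmetric and positive,
$$\langle\varphi,\varphi-qP\varphi\rangle\ge\langle g,g-qPg\rangle\ge\operatorname{cap}.$$
Let $q\to1$.

Now take
$$\varphi=\min(1,e^{x-\bar\eta}),\qquad\bar\eta=\tfrac34\eta+\tfrac14\eta_2.$$
This equals 1 on $\mathcal A$, and $\int\varphi^2d\pi=2Ee^{-\bar\eta}<\infty$. For real $v\le v'$, the Schwarz inequality gives
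$$\big[\min(1,e^{x+v'})-\min(1,e^{x+v})\big]^2\le(v'-v)\int_v^{v'}e^{2(x+r)}1_{\{x+r<0\}}\,dr.$$
The integral of the right side against $e^{-x}dx$ is at most $(v'-v)^2e^{v'}$. The right side of (6.3) is half the $\pi$-mean square increment of $\varphi$. Hence, with $V=-\bar\eta(0)$ and $V'=W(\delta)-\delta/2-\bar\eta(\delta)$,
$$\operatorname{cap}/\delta\le\tfrac12E\big\{e^{\max(V,V')}(V-V')^2/\delta\big\}.\tag{6.4}$$

Let $\delta\to0$. With probability tending to 1, the top two particles keep their ranks. So $(V-V')/\sqrt\delta$ is asymptotically normal and independent of $V$, with mean 0 and variance
$$1+\tfrac9{16}+\tfrac1{16}=\tfrac{13}8.$$

The integrand in (6.4) is uniformly integrable. Indeed, $\eta$ and $\eta_2$ move by no more than the largest displacement of a particle which ranks in the top two at time 0 or at time $\delta$. By reversibility, each of these four displacements is distributed like $|W(\delta)-\delta/2|$. Also, $e^V$ and $e^{V'}$ have bounded moments of all orders.

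Finally, $\Gamma(1)/\Gamma(2)$ is uniform and independent of $\Gamma(2)$, so
$$Ee^V=E\{\Gamma(1)^{3/4}\Gamma(2)^{1/4}\}=2\cdot\tfrac47=\tfrac87.$$
By (6.2) and (6.4),
$$\kappa\le\tfrac12\cdot\tfrac{13}8\cdot\tfrac87=\tfrac{13}{14}.\qquad\square$$

*Note.* The test function which uses $\eta$ alone gives only $\kappa\le1$. The improvement comes from taking account of the runner-up.
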